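# Optimal Last-Iterate Rates for Single-Point Zeroth-Order Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function can be minimized from single noisy evaluations with an error of order $t^{-1/2}$, but the methods that achieve this may query poor points at any time. We determine how fast the queried points themselves can converge when the bound must hold, with high probability, in all rounds at once. For Lipschitz convex objectives, the optimal rate is $t^{-1/2}$ in dimension one, $t^{-2/5}$ in dimension two, and $t^{-1/3}$ in every higher dimension, up to logarithms. One-point gradient descent gives $t^{-1/4}$. For smoothness of any order $s\ge1$, the three exponents become $\frac12$, $\frac{2s}{4s+1}$ and $\frac{s}{2s+1}$. For Lipschitz strongly convex objectives, the best exponent valid in all dimensions is $\frac5{12}$. Our algorithm is deterministic, and its bounds are polynomial in the dimension. The lower bounds cover all randomized algorithms.

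## 1 Introduction

We study a learner who knows a convex set $K\subset\mathbb R^d$ and wants to solve

$$f^*=\min_{x\in K}f(x)$$

for an unknown convex function $f$. In round $t=1,2,\dots$ it chooses *one point* $x_t\in K$ and observes

$$Y_t=f(x_t)+\xi_t, \tag{1}$$

where $\xi_t$ is noise. We say that an algorithm *attains* a sequence $(\epsilon_t)$ on $f$ with probability $1-\delta$ if

$$\mathbb P\big(f(x_t)-f^*\le\epsilon_t\ \text{ for all }t\ge1\big)\ge1-\delta. \tag{2}$$

This is the uniform last-iterate guarantee of Liu et al. (2024). Our question is how fast $\epsilon_t$ can decrease.

The criterion matters when a query is a real decision, such as a dose, a price, or the operating point of a running system. Neither a good final recommendation nor a small cumulative regret prevents an algorithm from making a very poor decision late in its run. Guarantee (2) does.

Methods whose queries settle down usually descend along the one-point gradient estimate $\frac d\gamma Y_tz_t$. Here the query is a base point plus $\gamma z_t$, with $z_t$ a random unit vector and $\gamma$ a small radius. Balancing bias and variance gives the rate $t^{-1/4}$ for Lipschitz objectives. For regret, geometric methods improve this to $t^{-1/2}$ per round, but they test unexplored parts of $K$, where $f$ may be large. For finite-armed and linear bandits, (2) is attainable at the same rate $t^{-1/2}$ as the average regret. We show that this equality of rates fails for convex objectives, and we find the correct rates.

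### 1.1 Related Work

**Table 1.** Rates from single noisy values, omitting logarithms and factors that depend on $d$.

| Reference | Objective | Quantity bounded | Rate |
|---|---|---|---|
| Flaxman et al. (2005) | Lipschitz convex | Average regret | $t^{-1/4}$ |
| Saha and Tewari (2011) | Smooth convex | Average regret | $t^{-1/3}$ |
| Agarwal et al. (2013) | Lipschitz convex | Average regret | $t^{-1/2}$ |
| Obozov et al. (2027) | Convex | Final recommendation | $t^{-1/2}$ |
| Ba et al. (2021) | Smooth, strongly convex | Last iterate, in expectation | $t^{-1/2}$ |
| Liu et al. (2024) | Linear | Every query | $t^{-1/2}$ |
| This paper | Lipschitz convex, $d\ge3$ | Every query | $t^{-1/3}$, optimal |
| This paper | Smooth convex, $d\ge3$ | Every query | $t^{-2/5}$, optimal |
| This paper | Lipschitz, strongly convex | Every query | $t^{-5/12}$, optimal as $d\to\infty$ |

**Regret and Final Error:** Agarwal et al. (2013) obtain regret $\mathrm{poly}(d)\sqrt t$, up to logarithms, by adapting a method of Nemirovski and Yudin (1983). The dependence on $d$ has since been reduced, recently by Bakhtiari et al. (2026) for regret and by Obozov et al. (2027) for the final error. These results do not control individual queries.

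**Last Iterates in Optimization:** With noisy gradients, the last iterate of gradient descent loses only a logarithm relative to the average (Shamir and Zhang, 2013; Harvey et al., 2019). Applying these analyses to the one-point estimate gives the exponent $1/4$. This is the best that we know how to derive for (2) from earlier work on Lipschitz convex objectives. We know of no earlier lower bound beyond the statistical barrier $t^{-1/2}$.

**Last Iterates in Games:** Problem (1) is the one-player case of payoff-based learning in monotone games. Bravo et al. (2018) and Ba et al. (2021) give rates for smooth, strongly monotone games. Dong et al. (2024) bound an expected Bregman distance in smooth monotone games. Fiegel et al. (2026) and Hait et al. (2026) treat matrix games, where the iterate is a mixed strategy. A mixed strategy can put a little mass on a poor action, whereas (2) concerns the realized actions.

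**Techniques That We Use:** Our algorithm uses the radial reformulation of Renegar (2016) and the polytope approximation of Dudley (1974) and Bronshtein and Ivanov (1975). Cutting planes built from function values go back to Nemirovski and Yudin (1983). Lee et al. (2018) build them from finite differences at a point where the function is nearly linear, as we do. The observation that a learner must move slowly to avoid overshooting underlies the lower bounds for bandits with monotone action sequences (Chen, 2021; Jia et al., 2021). In our problem the movement is unrestricted.

### 1.2 Challenges and Contribution

Convexity makes it safe to interpolate between good points, but it gives no protection outside their convex hull. There $f$ may start to rise at any place, which we call a *wall*. Detecting a rise of size $\epsilon$ takes about $\epsilon^{-2}$ queries. For a Lipschitz function, crossing a unit of unexplored distance with error at most $\epsilon$ therefore takes about $\epsilon^{-3}$ queries.

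The algorithm must make progress with few such crossings, and without seeing any value far above the current level. The lower bound must exclude the alternative of exploring everything early, while large errors are still allowed. Our results are the following.

- We give an algorithm that attains $t^{-\alpha}$ up to logarithms, where $\alpha$ is $\frac12$, $\frac{2s}{4s+1}$ or $\frac s{2s+1}$ for $d=1$, $d=2$ or $d\ge3$, respectively.
- We prove that these exponents are optimal for all $d$ and $s$. For $d\ge3$, every attainable sequence on a ball satisfies $\sum_t\epsilon_t^{2+1/s}=\infty$.
- For Lipschitz objectives, we show that the exponent cannot be improved on any convex body, even with constants that depend on the function.
- Under strong convexity, we obtain the exponent $\frac5{12}$ and show that no larger one holds in all dimensions.

### 1.3 Notation

The norm is Euclidean, $\mathbb B$ is the closed unit ball, and $z_+=\max\{z,0\}$. We write $\Delta(x)=f(x)-f^*$ and $Z(\tau)=\{x\in K:\Delta(x)\le\tau\}$. The law of the interaction under $f$ is $\mathbb P_f$. The constants $C_s$ and those in $O_s(\cdot)$ depend only on $s$.

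### 1.4 Problem Assumptions

**Assumption 1.1** (the domain). $K$ is compact and convex, has nonempty interior, and has diameter at most $1$.

**Assumption 1.2** (the objective function). For a known $s\ge1$ and $m=\lceil s\rceil$, the function $f$ is convex and $1$-Lipschitz, and

$$\Big|\sum_{j=0}^m(-1)^j\binom mj f(x-jv)\Big|\le\|v\|^s\qquad\text{whenever }x,\ x-mv\in K. \tag{3}$$

We denote this class by $\mathcal F_s(K)$. For $s=1$, condition (3) adds nothing. For $s=2$, it holds if $\nabla f$ is $1$-Lipschitz. In general, it holds if the derivative of order $m-1$ along every line is $(s-m+1)$-Hölder with constant $1$. This follows by writing a difference of order $m-1$ as an iterated integral of that derivative.

**Assumption 1.3** (the noise). Given $x_t$ and the past, $\mathbb E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all real $\lambda$. In the lower bounds, the $\xi_t$ are independent standard Gaussians.

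## 2 Algorithm Description

The algorithm works in stages $k=0,1,\dots$ with accuracies $\tau_k=2^{-k}$. It keeps an anchor $a_k\in K$ and a polytope $P_k\subset K$. For a prescribed distance $D_k$, they will satisfy

$$\Delta(a_k)\le\tau_k,\qquad P_k\subset Z(10\tau_k),\qquad Z(6\tau_k)\subset P_k+D_k\mathbb B. \tag{4}$$

A second parameter $\theta_k\in[\tau_k,1]$ sets the error tolerated while exploring. Define

$$u_k=\frac{f-f(a_k)}{\tau_k},\qquad H_k=\log\Big(2+\frac{24}{\tau_k}\Big),\qquad \eta_k=\frac1{(7680H_k)^2d^3}.$$

All estimates are sample means. If the $j$-th function value requested in the whole run is needed within $\beta$, we average $\lceil2\beta^{-2}\log(4j^2/\delta)\rceil$ new queries at that point. To estimate a difference, we estimate each of its two values within half the tolerance.

The procedure VALUE estimates $\min\{u_k(y),5\}$. It approaches $y$ from $P_k$ and stops if the function starts to rise.

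> **Procedure VALUE$(y)$ in stage $k$**
> 1. Let $b$ be the point of $P_k$ nearest to $y$, and let $D=\|y-b\|$. If $D>D_k$, return $5$.
> 2. Set $z=\min\{\theta_k,D\}$.
> 3. Let $x\in[b,y]$ be at distance $z$ from $b$. Estimate $f(x)-f(a_k)$ within $\theta_k$. If the estimate exceeds $11\theta_k$, return $5$.
> 4. If $z<D$, increase $z$ by $\min\{z/m,\ \theta_k^{1/s},\ D-z\}$ and go to step 3.
> 5. Estimate $u_k(y)$ within $\eta_k/12$. Return the smaller of this estimate and $5$.

Two further procedures access $f$ only through VALUE. HALVE improves the anchor, and MAP approximates the next sublevel set by a polytope. They are specified in Appendices B.1 and B.2.

> **Algorithm 1**
> **Input:** $K$, $s$, $\delta$, a point $a_0\in K$, and $P_0=\{a_0\}$.
> **For** $k=0,1,2,\dots$
> 1. Query $a_k$ once.
> 2. Obtain $a_{k+1}$ by applying HALVE to $u_k$ from $a_k$.
> 3. In setting (ii) below, obtain $P_{k+1}$ from MAP. Otherwise set $P_{k+1}=\{a_{k+1}\}$.

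**Remark 2.1.** We count queries and treat computations with known convex bodies as free. If an inaccurate estimate makes a step undefined, or makes a procedure exceed its stated number of calls, the algorithm queries $a_0$ from then on.

## 3 Convergence Result

We first fix the parameters.

**Assumption 3.1** (the parameters). One of the following settings is used.

- (i) For $d\ge3$: $\theta_k=\tau_k$ and $D_k=1$.
- (ii) For $d\le2$: $\theta_k=\tau_k$ and $D_k=\tau_k^{1/s}$.
- (iii) For any $d$, when $s\le2$ and $f$ is $\mu$-strongly convex with known $\mu\in(0,1]$: $\theta_k=\tau_k^{5s/(4s+2)}$ and $D_k=5\sqrt{\tau_k/\mu}$.

Let $\mathcal G$ be the event that every estimate is within its requested tolerance.

**Proposition 3.2.** We have $\mathbb P(\mathcal G)\ge1-\delta$. On $\mathcal G$, if (4) holds, then VALUE$(y)$ returns $\min\{u_k(y),5\}$ within $\eta_k/12$. It executes step 3 at most $mk+2+D_k\theta_k^{-1/s}$ times, and all its queries lie in $Z(7\cdot2^m\theta_k)$.

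Proof: Appendix A.

**Lemma 3.3.** Let $F:K\to[-1,M]$ be convex and continuous, with $F(a)=0$ and $M\ge1$. Put $H=\log(M+2)$ and $\eta=(7680H)^{-2}d^{-3}$. Suppose that $\min\{F,1\}$ can be evaluated with arbitrary errors of size at most $\eta/6$. Then HALVE uses $O(d^5H^4(H+\log d))$ evaluations and returns $a'\in K$ with $F(a')\le\min F+0.48$.

Proof: Appendix B.1. In stage $k$ we always take $M=24/\tau_k$.

**Lemma 3.4.** In setting (ii), on $\mathcal G$ and under (4), MAP returns a polytope with

$$P_{k+1}\subset Z(10\tau_{k+1}),\qquad Z(6\tau_{k+1})\subset P_{k+1}+D_{k+1}\mathbb B.$$

It calls VALUE $O\big((k+1)^7\tau_k^{-(d-1)/(2s)}\big)$ times.

Proof: Appendix B.2.

These statements separate the quality of the queries from the progress of the optimization. VALUE never queries a poor point, whatever its argument. HALVE needs few calls, although it sees only truncated values. In dimensions one and two, keeping an approximation of the whole sublevel set is cheaper than walking from the anchor.

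**Theorem 3.5.** Let Assumptions 1.1–1.3 and 3.1 hold. With probability at least $1-\delta$, property (4) holds for all $k$, and every query of stage $k$ satisfies $\Delta(x_t)\le7\cdot2^m\theta_k$. In particular, $f(x_t)\to f^*$ on this event.

Proof: Appendix B.3.

## 4 Convergence Rate

Define $\ell_t=\log(3dt/\delta)$ and

$$\alpha(d,s)=\Big(2+\frac{\min\{d-1,2\}}{2s}\Big)^{-1}.$$

**Theorem 4.1.** Under the assumptions of Theorem 3.5, the following holds for all $t$ with probability at least $1-\delta$. In settings (i) and (ii),

$$\Delta(x_t)\le C_s\Big(\frac{d^5\ell_t^{12}}t\Big)^{\alpha(d,s)}+C_s\Big(\frac{d^{11}\ell_t^{12}}t\Big)^{1/2}.$$

In setting (iii),

$$\Delta(x_t)\le C_s\Big(\frac{d^{11}\ell_t^{12}}{\sqrt\mu\,t}\Big)^{\frac{5s}{8s+4}}.$$

Proof: Appendix C.1.

The next three theorems apply to arbitrary randomized algorithms. Let $K_0=\frac12\mathbb B$.

**Theorem 4.2.** Suppose that an algorithm attains a positive sequence $(\epsilon_t)$ with probability $3/4$ on every $f\in\mathcal F_s(K_0)$ with $f(0)=0$.

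- (a) If $d\ge3$, then $\sum_t\epsilon_t^{2+1/s}=\infty$.
- (b) If $d\le2$, then $\limsup_t t^{\alpha(d,s)}\epsilon_t>0$.

Proof: Appendix C.3.

Part (a) excludes, for example, $\epsilon_t=O\big((t\log^2t)^{-\alpha(d,s)}\big)$. Thus the first bound of Theorem 4.1 is optimal in $t$ up to logarithms.

The change at $d=3$ has a geometric cause. A ball contains about $\beta^{-(d-1)/2}$ disjoint caps of depth $\beta$, each of which may hide a wall. Their total depth is about $\beta^{(3-d)/2}$, which tends to zero with $\beta$ only if $d\le2$.

Theorem 4.2 uses one sequence $(\epsilon_t)$ for the whole class. For Lipschitz objectives, letting the constants depend on the function and on the sample path does not improve the exponent.

**Theorem 4.3.** Let $K$ be any set satisfying Assumption 1.1, and let $\alpha'>\alpha(d,1)$. For every algorithm there is an $f\in\mathcal F_1(K)$ with

$$\mathbb P_f\Big(\limsup_{t\to\infty}t^{\alpha'}\Delta(x_t)=\infty\Big)\ge\frac14.$$

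Proof: Appendix C.4.

In setting (iii) with $s=2$, the exponent is $1/2$, which is optimal even for a final recommendation (Shamir, 2013). For $s=1$ it is $5/12$.

**Theorem 4.4.** For every $\alpha'>5/12$ there is a $d_0$ such that the following holds for all $d\ge d_0$ and $C>0$. No algorithm attains $(Ct^{-\alpha'})$ with probability $3/4$ on all $\frac12$-strongly convex functions in $\mathcal F_1(K_0)$.

Proof: Appendix C.5.

## 5 Multi-Agent Example

Suppose that $n\ge3$ agents each choose one coordinate of a point in a known box of diameter at most $1$. They share a $1$-Lipschitz convex cost, and after each round they all observe the same noisy value of it. This is a monotone game.

Algorithm 1 is deterministic, so each agent can run its own copy and play its own coordinate. No messages, shared randomness or observations of other actions are needed. By Theorem 4.1, the excess cost of every played profile is of order $t^{-1/3}$ up to logarithms, with probability $1-\delta$. The gain from any unilateral deviation obeys the same bound. By Theorem 4.3, even a central coordinator cannot guarantee a better exponent for the excess cost.

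## 6 Conclusion

We have found the optimal exponent for the convergence of all queries in noisy convex optimization, in every dimension and for every order of smoothness. From dimension two onward, it is strictly smaller than the exponent for average regret. We have not optimized the logarithms or the powers of $d$. For nonsmooth strongly convex objectives, we have identified only the limit of the optimal exponent as $d$ grows. Its value in each fixed dimension remains open.

## A Estimated Values

We prove Proposition 3.2. Given the past, the $j$-th estimate fails with probability at most $\delta/(2j^2)$, by the sub-Gaussian tail bound. Summing over $j$ gives $\mathbb P(\mathcal G)\ge1-\delta$. Assume now that $\mathcal G$ and (4) hold, and drop the index $k$.

*The returned value.* If step 1 returns, then $y\notin Z(6\tau)$, so $u(y)>5$. If step 3 returns, then

$$f(x)-f(a)>10\theta\ge10\tau\ge f(b)-f(a).$$

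Since $x\in[b,y]$ and $f(x)>f(b)$, convexity gives $f(y)\ge f(x)$, so $u(y)>10$. In both cases the value $5$ is exact. Step 5 has the required accuracy on $\mathcal G$.

*The queries.* The anchor has $\Delta(a)\le\theta$. The first point of the walk has $\Delta\le10\tau+\theta\le11\theta$. If step 3 does not return at $x$, then $\Delta(x)\le13\theta$, so $0\le\Delta\le13\theta$ on $[b,x]$.

Let $x'=x+v$ be the next point. Since $\|v\|\le z/m$, the points $x'-jv$ for $1\le j\le m$ lie in $[b,x]$. Apply (3) to $\Delta$ and discard the nonpositive terms:

$$\Delta(x')\le\|v\|^s+13\theta\sum_{j\text{ odd}}\binom mj\le\theta+13\cdot2^{m-1}\theta\le7\cdot2^m\theta.$$

*The number of steps.* An increment $z/m$ multiplies $z$ by $1+1/m\ge2^{1/m}$. Whenever an increment occurs, $z$ lies in $[\tau,1]$, so there are at most $mk$ increments of this kind. There are at most $D_k\theta^{-1/s}$ increments equal to $\theta^{1/s}$, and at most one other. ∎

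## B Proof of Convergence

### B.1 Proof of Lemma 3.3

We use three standard facts. Let $Q$ be a convex body whose uniform distribution has mean zero and identity covariance.

- We have $\mathbb B\subset Q\subset(d+1)\mathbb B$ (Kannan et al., 1995).
- Every half-space containing $0$ has probability at least $1/e$ (Grünbaum, 1960).
- Every one-dimensional marginal has density at most $1$ (Lovász and Vempala, 2007).

By the last two facts, for every unit vector $v$ the set $\{\langle v,x\rangle>1/4\}$ has probability at least $1/e-1/4>1/10$.

**Step 1: a radial function.** For $y\in K$ and $r\in[0,1]$, let

$$\chi_y(r)=F(a+r(y-a))+2r-1.$$

This function is convex in $r$, with $\chi_y(0)=-1$ and $\chi_y(1)\ge0$. It therefore has a unique root $r(y)$. Since $\chi_y(r)\le(M+2)r-1$, the function $g=1/r(\cdot)$ takes values in $[1,e^H]$. Its epigraph is

$$\big\{(y,\lambda):\ y\in K,\ \lambda\ge1,\ \lambda F(a+(y-a)/\lambda)+2-\lambda\le0\big\}.$$

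The perspective of a convex function is jointly convex, so $g$ is convex.

To evaluate $g(y)$, bisect the interval $[r_-,r_+]$, starting from $[0,1]$. At the midpoint, estimate $\chi_y$ with $\min\{F,1\}$ in place of $F$. Move $r_-$ to the midpoint if the estimate is at most $-\eta/6$, and move $r_+$ otherwise. Truncation only lowers $\chi_y$, and leaves it positive wherever it changes it. Hence $\chi_y(r_-)\le0$ and $\chi_y(r_+)\ge-\eta/3$ throughout.

On $[0,r(y)]$, convexity gives $\chi_y(r)\le r/r(y)-1$. It follows that $r_+\ge(1-\eta/3)r(y)$. Stop when $r_+-r_-\le\eta e^{-H}/6$. Then $(1-\eta/2)r(y)\le r_-\le r(y)$, so $\hat g(y)=1/r_-$ satisfies

$$g(y)\le\hat g(y)\le e^\eta g(y). \tag{5}$$

This takes $O(H+\log d)$ evaluations.

**Step 2: a cut.** Let $Q\subset K$ be a convex body, and use affine coordinates in which it has mean zero and identity covariance. Put $\Lambda=32H$, $\omega=\sqrt\eta$ and $\rho=\omega/\Lambda$. On the grid $\rho\mathbb Z^d$, consider

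$$\Psi(y)=\log\hat g(y)-\Lambda\|y\|^2,$$

evaluating each point at most once. Start at $0$. Move to a neighbor $y\pm\rho e_j$ as long as some neighbor increases $\Psi$ by at least $\eta$.

We have $\Psi(0)\ge0$ and $\log\hat g\le2H$. So there are at most $2H/\eta$ moves, and every visited point has $\|y\|\le1/4$. All evaluated points lie in $Q$. At the final point $y$, (5) gives

$$\log\frac{g(y\pm\rho e_j)}{g(y)}\le\pm2\Lambda\rho y_j+\Lambda\rho^2+2\eta\le\pm2\omega y_j+3\omega^2.$$

The last expression has absolute value at most $\omega$. Let $\psi$ be a subgradient of $g$ at $y$. Using $e^w\le1+w+w^2$ for $|w|\le1$, we obtain

$$\pm\rho\,\psi_j/g(y)\le\pm2\omega y_j+4\omega^2.$$

Therefore $\|\psi/g(y)-2\Lambda y\|\le4\sqrt d\,\Lambda\omega=1/(60d)$. Every $x\in Q$ has $\|x-y\|\le3d$, so the subgradient inequality yields

$$g(x)\ge\tfrac{19}{20}\,g(y)\qquad\text{for all }x\in Q\text{ with }\langle y,x-y\rangle\ge0. \tag{6}$$

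If $y=0$, stop. Otherwise replace $Q$ by $Q\cap\{x:\langle y,x-y\rangle\le0\}$. This is again a convex body, and at least a tenth of the volume has been removed.

**Step 3: the output.** HALVE starts from $Q=K$ and performs Step 2 until it stops or has made $\lceil10d(H+3)\rceil$ cuts. Let $y^\circ$ minimize $g$, and put $\kappa=e^{-H}/20$. On $K^\circ=y^\circ+\kappa(K-y^\circ)$, convexity gives $g\le\frac{21}{20}\min g$.

If all cuts are made, the remaining fraction of the volume is at most $e^{-d(H+3)}<\kappa^d$. Thus, whether or not the procedure stops early, (6) applies at some step to some $x\in K^\circ$. The evaluated point $\hat y$ with the smallest $\hat g$ consequently satisfies

$$\hat g(\hat y)\le\tfrac{21}{19}e^\eta\min g\le\tfrac54\min g.$$

HALVE returns $a'=a+(\hat y-a)/\hat g(\hat y)$. By (5), $F(a')\le1-2/\hat g(\hat y)$.

Let $w=2+\min F\in[1,2]$. At a minimizer $y$ of $F$ we have $\chi_y(r)\le wr-1$, so $\min g\le w$. Hence

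$$F(a')-\min F\le3-w-\frac8{5w}\le3-2\sqrt{8/5}<0.48.$$

There are $O(dH)$ cuts, and each evaluates $\hat g$ at $O(dH/\eta)$ points. This gives the stated count. ∎

### B.2 Proof of Lemma 3.4

Write $u=u_k$, $S=\{y\in K:u(y)\le3\}$ and $\zeta=D_{k+1}/3$. Then $Z(6\tau_{k+1})\subset S$ and $\zeta\ge\tau_k^{1/s}/6\ge\tau_k/6$. Choose a $\sqrt\zeta$-net of the sphere of radius $3$ around $a_k$, with $O(\zeta^{-(d-1)/2})$ points. MAP projects each net point $p$ approximately onto $S$.

**Step 1: testing a radius.** For $R\in[0,3]$, let

$$F_\lambda(y)=\max\big\{u(y),\ 3+\lambda(\|y-p\|-R)_+\big\}.$$

Let $\bar F_\lambda$ be the same expression with $\min\{u,5\}$ in place of $u$. VALUE evaluates $\bar F_\lambda$ within $\eta_k/12<0.01$.

Start with $\lambda=1/8$ and $b=a_k$, so that $F_\lambda(b)\le3.5$. While $\lambda<1/(2\zeta)$, repeat the following:

1. Double $\lambda$.
2. Replace $b$ by the output of HALVE on $F_\lambda-F_\lambda(b)$ from $b$.
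3. Evaluate $\bar F_\lambda(b)$. Declare failure if the result exceeds $3.49$.

We check the hypotheses of Lemma 3.3. Passing the last check restores $F_\lambda(b)\le3.5$, so after each doubling $3\le F_\lambda(b)\le4$. Since $\lambda<1/\zeta$ and $\|y-p\|\le4$, the function $F_\lambda-F_\lambda(b)$ takes values in $[-1,24/\tau_k]$. Its truncation at $1$ equals $\min\{\bar F_\lambda-\bar F_\lambda(b),1\}$, which two calls to VALUE evaluate within $\eta_k/6$.

If the test does not fail, its final point satisfies

$$u(b)\le3.5,\qquad\|b-p\|\le R+\zeta.$$

If $R\ge\operatorname{dist}(p,S)$, then $\min F_\lambda=3$. Every output of HALVE then has $F_\lambda\le3.48$, so the test cannot fail.

**Step 2: projecting.** Bisect $R\in[0,3]$ until the interval has length at most $\zeta$. A failure raises the lower endpoint, and a success lowers the upper endpoint. The lower endpoint never exceeds $\operatorname{dist}(p,S)$. Let $b_p$ be the point from the last success, or $a_k$ if there was none. Then

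$$u(b_p)\le3.5,\qquad\|b_p-p\|\le\operatorname{dist}(p,S)+2\zeta. \tag{7}$$

MAP returns the convex hull $P$ of the points $b_p$. By convexity, $\Delta\le4.5\tau_k\le10\tau_{k+1}$ on $P$.

**Step 3: covering.** Let $x\in S$ have distance $D>0$ from $P$. Let $q$ be its nearest point in $P$, and put $v=(x-q)/D$. The ray from $x$ in direction $v$ meets the sphere at distance at least $2$ from $x$. Choose a net point $p$ within $\sqrt\zeta\le1$ of this intersection.

Then $A=\langle p-x,v\rangle\ge1$, and

$$\|p-x\|\le\sqrt{A^2+\zeta}\le A+\zeta/2,\qquad\|p-b_p\|\ge\langle p-q,v\rangle=A+D.$$

With (7), this gives $D\le2.5\zeta\le D_{k+1}$.

Each net point needs $O(k+1)$ tests. Each test runs HALVE $O(k+1)$ times, and each run makes $O((k+1)^5)$ calls. ∎

### B.3 Proof of Theorem 3.5

Work on $\mathcal G$. Property (4) holds at $k=0$ because $\Delta\le1$ and $D_0\ge1$. Suppose that it holds at $k$. Proposition 3.2 then bounds the error of every query in that stage.

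Since $-1\le u_k\le1/\tau_k$, Lemma 3.3 gives $\Delta(a_{k+1})\le0.48\tau_k\le\tau_{k+1}$. The two inclusions in (4) are immediate in setting (i), and follow from Lemma 3.4 in setting (ii). In setting (iii), strong convexity shows that every $x\in Z(6\tau_{k+1})$ satisfies

$$\|x-a_{k+1}\|\le(\sqrt{12}+\sqrt2)\sqrt{\tau_{k+1}/\mu}\le D_{k+1}.$$

This completes the induction. Every stage is finite and $\theta_k\to0$, so $f(x_t)\to f^*$. ∎

## C Rate of Convergence

### C.1 Proof of Theorem 4.1

Put $L=k+\log(3d/\delta)$. The number of estimates up to the end of stage $k$ is polynomial in $d$ and $2^k$, so their indices $j$ satisfy $\log(4j^2/\delta)=O_s(L)$. By Proposition 3.2, one call to VALUE uses

$$O_s\big(L\,D_k\theta_k^{-2-1/s}+d^6L^5\tau_k^{-2}\big)$$

queries. The quantity $D_k\theta_k^{-2-1/s}$ equals $\tau_k^{-2-1/s}$, $\tau_k^{-2}$ and $5\mu^{-1/2}\tau_k^{-2}$ in settings (i), (ii) and (iii), respectively.

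Multiply by the numbers of calls in Lemmas 3.3 and 3.4, and sum the resulting geometric series over the stages. If round $t$ belongs to stage $k$, then

$$t\le C_sL^{12}\big(d^5\tau_k^{-1/\alpha(d,s)}+d^{11}\tau_k^{-2}\big)$$

in settings (i) and (ii), and $t\le C_sL^{12}d^{11}\mu^{-1/2}\tau_k^{-2}$ in setting (iii).

If $k\le\log_2t$, then $L=O(\ell_t)$, and we solve these inequalities for $\tau_k$. Otherwise $\tau_k<1/t$. In both cases, the bound $\Delta(x_t)\le7\cdot2^m\theta_k$ gives the claim. ∎

### C.2 The Cost of Passing a Possible Wall

We use the following form of the usual change of measure. Let $E$ be an event determined by the history up to the choice of $x_\sigma$. Here $\sigma$ is a bounded random round, and whether $\sigma=t$ is known once $x_t$ is chosen. If $\sum_{t<\sigma}(f-f')^2(x_t)\le\kappa$ on $E$, then

$$|\mathbb P_f(E)-\mathbb P_{f'}(E)|\le\sqrt\kappa/2. \tag{8}$$

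To see this, consider an oracle that answers with mean $f'$ while the running sum, including the current query, is at most $\kappa$, and with mean $f$ afterwards. It gives $E$ the probability $\mathbb P_{f'}(E)$. By the chain rule, its Kullback–Leibler divergence from $\mathbb P_f$ is at most $\kappa/2$. Pinsker's inequality gives (8).

**Lemma C.1.** Let $w\ge0$, and let an algorithm attain $(\epsilon_t)$ with probability $3/4$ on both $f$ and $f+w$, where $\epsilon_t\to0$. Suppose that some $\lambda>0$ satisfies

$$\min(f+w)\le\min f+\lambda,\qquad w>2\lambda\ \text{ on }\ \{f\le\min f+\lambda/144\}.$$

Then the sum

$$J=\sum_{t\ge1}w(x_t)^2\,\mathbf 1\{w(x_t)\le145\epsilon_t\}$$

satisfies $\mathbb P_f(J>1/16)\ge3/8$.

*Proof.* Let $T$ be the first round with $\epsilon_T\le\lambda/144$. Let $\sigma$ be the first round $t\le T$ with $w(x_t)>\epsilon_t+\lambda$, or $T+1$ if there is none. Applying the guarantee for $f$ in round $T$ gives $\mathbb P_f(\sigma\le T)\ge3/4$.

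For $f+w$, the error at $x$ is at least $w(x)-\lambda$. Hence $\mathbb P_{f+w}(\sigma\le T)\le1/4$. By (8),

$$\mathbb P_f\Big(\sigma\le T,\ \sum_{t<\sigma}w(x_t)^2\le\tfrac1{16}\Big)\le\tfrac14+\tfrac18.$$

So, with probability at least $3/8$ under $f$, we have $\sigma\le T$ and the sum exceeds $1/16$. Finally, $t<\sigma\le T$ implies $w(x_t)\le\epsilon_t+\lambda\le145\epsilon_t$. ∎

### C.3 Proof of Theorem 4.2

Put $q=2+1/s$, and suppose that $\sum_t\epsilon_t^q<\infty$. We show that some $c=c(d,s)>0$ satisfies

$$\sum_{t\ge1}\min\{\epsilon_t,\beta^s\}^q\ge c\,\beta^{(3-d)/2}\qquad\text{for all }\beta\in(0,\tfrac14]. \tag{9}$$

**Step 1: the instances.** Fix a unit vector $v$ and let $c_0=1/(2\,m!)$. For $\gamma\in(0,\frac12]$ and $b\in I=[\frac12-\beta,\frac12-\frac\beta2]$, define

$$f_\gamma(x)=-\gamma\langle v,x\rangle,\qquad w_b(x)=c_0(\langle v,x\rangle-b)_+^s.$$

Both $f_\gamma$ and $f_\gamma+w_b$ are convex, are $1$-Lipschitz on $K_0$, and vanish at $0$. The derivative of order $m-1$ of $c_0z_+^s$ is $c_1z_+^{s-m+1}$ with $c_1\le1/2$, so both satisfy (3).

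We apply Lemma C.1 with $\lambda=\gamma\beta$. Evaluating $f_\gamma+w_b$ at $bv$ verifies its first condition. If $f_\gamma(x)\le\min f_\gamma+\lambda/144$, then $w_b(x)\ge c_0(\beta/4)^s$, which exceeds $2\lambda$ for small $\gamma$. Writing $J_b$ for the sum in the lemma, we obtain $\mathbb E_{f_\gamma}J_b\ge3/128$ for all $b\in I$.

**Step 2: integrating over the position of the wall.** Every $w_b$ vanishes outside the cap

$$U_v=\{x\in K_0:\langle v,x\rangle>\tfrac12-\beta\}.$$

The $t$-th term of $J_b$ is nonzero only if $0<\langle v,x_t\rangle-b\le z_t$, where $z_t=\min\{\beta,(145\epsilon_t/c_0)^{1/s}\}$. Its integral over $b\in I$ is therefore at most $z_t^{2s+1}\mathbf 1\{x_t\in U_v\}$. It follows that

$$\frac{3\beta}{256}\le\Big(\frac{145}{c_0}\Big)^q\sum_{t\ge1}\min\{\epsilon_t,\beta^s\}^q\;\mathbb P_{f_\gamma}(x_t\in U_v). \tag{10}$$

**Step 3: removing the slope.** Let $\gamma\to0$. For each fixed $t$, (8) shows that $\mathbb P_{f_\gamma}(x_t\in U_v)$ tends to $\mathbb P_0(x_t\in U_v)$, the probability under the zero function. Since $\sum_t\epsilon_t^q<\infty$, dominated convergence gives (10) with $\mathbb P_0$ in place of $\mathbb P_{f_\gamma}$. This measure does not depend on $v$.

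Every $x\in U_v$ satisfies $\|x-v/2\|^2<\beta$. Thus the caps of a $4\sqrt\beta$-separated set of unit vectors are disjoint. Such a set exists with at least $c_d\beta^{-(d-1)/2}$ elements, where $c_d>0$ depends only on $d$. Summing over it proves (9).

**Step 4: the three cases.** As $\beta\to0$, the left side of (9) tends to zero by dominated convergence. For $d\ge3$ the right side does not. This contradiction proves (a).

For $d\le2$, put $p=1/\alpha(d,s)$, so that $p<q$ and $s(q-p)=(3-d)/2$. Suppose that $\epsilon_t=o(t^{-1/p})$. Then $\sum_t\epsilon_t^q<\infty$, and (9) applies. For every $\nu>0$ there is a $t_0$ with $\epsilon_t\le\nu t^{-1/p}$ for $t>t_0$. The left side of (9) is then at most

$$t_0\beta^{sq}+\int_0^\infty\min\{\nu t^{-1/p},\beta^s\}^q\,dt=t_0\beta^{2s+1}+\frac q{q-p}\,\nu^p\beta^{(3-d)/2}.$$

Dividing by $\beta^{(3-d)/2}$, and letting first $\beta$ and then $\nu$ tend to zero, contradicts $c>0$. This proves (b). ∎

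### C.4 Proof of Theorem 4.3

The space $\mathcal F_1(K)$ is complete in the uniform norm. For a positive integer $C$, let $\mathcal A_C$ be the set of functions on which the algorithm attains $(Ct^{-\alpha'})$ with probability $3/4$. Any function outside $\bigcup_C\mathcal A_C$ has the required property. By Baire's theorem, it suffices to show that each $\mathcal A_C$ is closed and has empty interior.

*Closedness.* Let $f_n\in\mathcal A_C$ converge uniformly to $f$. For fixed $T$, the laws of the first $T$ rounds converge in total variation, by (8). So for every $\nu>0$,

$$\mathbb P_f\big(\Delta(x_t)\le Ct^{-\alpha'}+\nu\ \text{ for all }t\le T\big)\ge3/4.$$

Letting $\nu\to0$ and $T\to\infty$ gives $f\in\mathcal A_C$.

*An extension.* We use the Minkowski-functional extension, as in Fokkema et al. (2024). For $g\in\mathcal F_1(K_0)$ with $g(0)=0$, and for $z\in\mathbb R^d$, put

$$\pi(z)=\max\{1,2\|z\|\},\qquad\tilde g(z)=\pi(z)\,g(z/\pi(z))+\pi(z)-1.$$

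The function $\lambda g(z/\lambda)+\lambda-1$ is jointly convex on $\{\lambda\ge\pi(z)\}$. It is nondecreasing in $\lambda$, because for $\lambda'\ge\lambda$,

$$\lambda'g(z/\lambda')-\lambda g(z/\lambda)\ge-\frac{\lambda'-\lambda}2-\frac{\|z\|(\lambda'-\lambda)}{\lambda'}\ge-(\lambda'-\lambda).$$

Its minimum over $\lambda$ is $\tilde g(z)$, so $\tilde g$ is convex. Since $|\tilde g(z)|\le3\|z\|$ on $\mathbb R^d$, it is $3$-Lipschitz. Moreover, $\tilde g=g$ on $K_0$, and $\tilde g(z)\ge g(z/\pi(z))$ everywhere.

*Empty interior.* Suppose that $\mathcal A_C$ contains every member of $\mathcal F_1(K)$ within $2\nu$ of some $f$, where $0<\nu<1$. The function

$$f_1=f^*+(1-\nu)\max\{f-f^*,\nu\}$$

is convex, is $(1-\nu)$-Lipschitz, and is within $\nu$ of $f$. It attains its minimum on a whole ball $x^\circ+rK_0\subset K$, with $0<r\le1$. Hence, for every $g$ as above,

$$f_g(x)=f_1(x)+\frac{\nu r}3\,\tilde g\Big(\frac{x-x^\circ}r\Big)$$

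belongs to $\mathcal A_C$.

A query to $f_g$ at $x=x^\circ+rz$ can be simulated by one query to $g$ at $z/\pi(z)$. Multiply the answer by $\nu r\pi(z)/3<1$, add the known terms, and add independent Gaussian noise to make the variance $1$. The errors satisfy

$$f_g(x)-\min f_g\ge\frac{\nu r}3\big(g(z/\pi(z))-\min g\big).$$

The simulation therefore attains $\big(\frac{3C}{\nu r}t^{-\alpha'}\big)$ with probability $3/4$ on every such $g$. This contradicts Theorem 4.2. ∎

### C.5 Proof of Theorem 4.4

We may assume that $5/12<\alpha'<1/2$. Suppose that $\epsilon_t=Ct^{-\alpha'}$ is attained. Since $4(3\alpha'-1)>1$, we can fix $\nu\in(0,1)$ with $(4-\nu)(3\alpha'-1)>1+\nu$. Let $d>3+2/\nu$. For $r\to0$, put

$$\beta=r^{1+\nu},\qquad T=\lceil r^{-4+\nu}\rceil,\qquad I=[r-\beta,\ r-\beta/2].$$

The choice of $\nu$ gives $\sum_{t>T}\epsilon_t^3=o(\beta)$.

**Step 1: the instances.** For a unit vector $v$ and $b\in I$, define

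$$f_0(x)=\tfrac14(\|x\|^2+r^2)+\tfrac14(\|x\|-r)_+,\qquad f_v(x)=\tfrac14\|x-rv\|^2+\tfrac14(\|x\|-r)_+,$$

$$w_b(x)=\tfrac14\Big(\tfrac12(\langle v,x\rangle-b)-(\|x\|-r)_+\Big)_+.$$

Adding $w_b$ to $f_v$ replaces $(\|x\|-r)_+$ by its maximum with $\frac12(\langle v,x\rangle-b)$. So $f_v$ and $f_v+w_b$ are $\frac12$-strongly convex and $1$-Lipschitz on $K_0$.

We have $\min f_v=0$ and $(f_v+w_b)(bv)\le\beta^2/4$. If $f_v(x)\le\beta^2/576$, then $\|x-rv\|\le\beta/12$, and so $w_b(x)\ge\beta/32$. For small $r$, Lemma C.1 therefore applies with $\lambda=\beta^2/4$. Split its sum into $J_b'$, over $t\le T$, and $J_b''$, over $t>T$. Then

$$\mathbb P_{f_v}(J_b'+J_b''>1/16)\ge3/8. \tag{11}$$

**Step 2: choosing $v$ and $b$.** Every $w_b$ vanishes outside

$$U_v=\{x:\langle v,x\rangle>r-\beta,\ \|x\|<r+\beta\}.$$

On this set $\|x-rv\|^2<5r\beta$. We can thus find at least $c_d(r/\beta)^{(d-1)/2}$ disjoint sets $U_v$, and this number grows faster than $1/\beta$. Since $\sum_t\epsilon_t^3<\infty$, one of them satisfies

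$$\sum_t\epsilon_t^3\,\mathbb P_{f_0}(x_t\in U_v)=o(\beta).$$

Where $w_b(x)$ is positive, its slope in $b$ is $-1/8$. So the integral over $b\in I$ of the $t$-th term of the sum is at most $8(145\epsilon_t)^3\mathbf 1\{x_t\in U_v\}$. Averaging over $I$, we find a $b$ with

$$\mathbb E_{f_0}J_b'+\mathbb E_{f_v}J_b''=o(1). \tag{12}$$

**Step 3: the contradiction.** Let $E$ be the event that $J_b'>1/32$ and that $\|x_t\|\le r+4\epsilon_t$ for all $t\le T$. Under $f_v$, the second condition has probability at least $3/4$, by the assumed guarantee. By (11), (12) and Markov's inequality, $\mathbb P_{f_v}(E)\ge1/8-o(1)$.

Since $f_v-f_0=-\frac r2\langle v,\cdot\rangle$, on $E$ we have

$$\sum_{t\le T}(f_v-f_0)^2(x_t)\le\frac{r^2}4\sum_{t\le T}(r+4\epsilon_t)^2=O\big(r^4T+r^2T^{1-2\alpha'}\big)=o(1).$$

By (8), $\mathbb P_{f_0}(E)\ge1/8-o(1)$. This contradicts $\mathbb E_{f_0}J_b'=o(1)$. ∎
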